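# Sharp Discretization Guarantees for SDE Inference via Natural Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference (VI) for latent stochastic differential equations (SDEs) is defined by a continuous-time evidence lower bound (ELBO), but is usually run on a time grid. For their algorithm SING, Hu, Smith and Linderman bounded the resulting error by $O(\Delta t^{1/2})$, assuming a globally Lipschitz drift and Lipschitz variational parameters. We improve this rate to $O(\Delta t)$, which is optimal. Our bound allows discontinuous drifts of polynomial growth, and we characterize the variational parameters for which it holds. We then show that the optimal ELBO converges at rate $\Delta t$ with no restriction on the variational parameters. For almost every Gaussian initial law, the fixed points of SING converge at the same rate. For these initial laws and a time-homogeneous drift, a linear combination of the optima on $r$ grids has error $O(\Delta t^r)$, for any $r$, even when the drift is only measurable.

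## 1 Introduction

Latent SDE models describe noisy measurements of a hidden state that evolves in continuous time. Their posteriors are rarely available in closed form. A widely used approximation, due to Archambeau et al. [2], maximizes the ELBO over linear SDEs. Verma et al. [3] and Hu, Smith and Linderman [1] discretize this objective and optimize it by natural gradients; the latter method is called SING.

The main theorem of [1] bounds the difference between the discrete and continuous ELBOs by $C\Delta t^{1/2}$. It leaves three issues open. First, the rate is not shown to be optimal. Second, the drift must be globally Lipschitz, which excludes the Van der Pol, Lorenz and Duffing systems on which SING was tested. Third, the variational parameters must be Lipschitz in time. The optimal parameters jump at informative Gaussian observations, so the theorem does not apply to the posterior being sought.

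In this work we resolve all three. Our contributions are the following:

- **(i)** We determine the ELBO error up to $O(\Delta t)$ for measurable drifts. In particular, the rate in [1] improves from $\Delta t^{1/2}$ to the optimal $\Delta t$.
- **(ii)** We prove that the unconstrained optimal values differ by $O(\Delta t)$.
- **(iii)** We prove that SING's fixed points converge at a polynomial rate for every initial law, and at rate $\Delta t$ for almost every one.
- **(iv)** We show that, for almost every initial law, extrapolation across grids attains any prescribed order.

## 2 Background and problem statement

### 2.1 Latent stochastic differential equation models

As in [1], the noise covariance is constant and positive definite. A linear change of variables makes it the identity and leaves both ELBOs unchanged. The prior on $\mathbb R^D$ is then
$$p:\quad dx(t)=f(x(t),t)\,dt+dw(t),\qquad x(0)\sim\mathcal N(\nu,V),\quad V\succ0,\quad 0\le t\le T_{\max}.$$
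Observations at times $t_1<\dots<t_n$ have log-likelihoods $\ell_j(x)=\log p(y(t_j)\mid x(t_j)=x)$. All norms are Euclidean or Frobenius. We assume the following throughout, for some constants $L,k$.

- **(A1)** The drift $f$ is Borel, $\|f(x,t)\|\le L(1+\|x\|)^k$, and $\|f(x,t)-f(x,s)\|\le L(1+\|x\|)^k|t-s|$.
- **(A2)** There is a $C^2$ function $U\ge0$, tending to infinity as $\|x\|\to\infty$, with $\|\nabla U\|\le L$, $\|\nabla^2U\|\le L$ and $\nabla U\cdot f\le L$.
- **(A3)** Each $\ell_j$ is Borel and $-Le^{L\|x\|}\le\ell_j(x)\le L$.

No continuity in $x$ is required. Condition (A2) prevents explosion. It holds for all drifts of linear growth and for the three systems named above (Appendix A).

### 2.2 Variational inference in continuous and discrete time

Write $\bar x=(x,1)\in\mathbb R^{D+1}$ and $W=[A\ \ b]$, so that $W\bar x=Ax+b$. The family $\mathcal Q$ consists of the linear SDEs
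$$q:\quad dx(t)=W(t)\bar x(t)\,dt+dw(t),\qquad W\in L^2[0,T_{\max}],$$
with a nondegenerate Gaussian initial law $q_0$. The ELBO is $\mathcal L_{\rm cont}(q)=\sum_j\mathbb E_q\ell_j(x(t_j))-\mathcal K(q)$, where by Girsanov's theorem
$$\mathcal K(q)={\rm KL}(q\|p)={\rm KL}(q_0\|p_0)+\frac12\int_0^{T_{\max}}\mathbb E_q\|W(t)\bar x(t)-f(x(t),t)\|^2dt.\tag{1}$$

A *grid* is a set $\tau=\{0=\tau_0<\dots<\tau_T=T_{\max}\}$ containing the observation times. Let $I_i=[\tau_i,\tau_{i+1})$, $\Delta_i=|I_i|$, $\Delta t=\max_i\Delta_i$ and $x_i=x(\tau_i)$. SING optimizes over the family $\mathcal Q_\tau$ of all nondegenerate Gaussian Markov chains. We parameterize these by $q_0$ and
$$x_{i+1}\mid x_i\sim\mathcal N(x_i+\Delta_iW_i\bar x_i,\ \Delta_iR_i),\qquad W_i=[A_i\ \ b_i],\quad R_i\succ0.$$
The objective is $\mathcal L_{\rm approx}(q)=\sum_j\mathbb E_q\ell_j(x(t_j))-\mathcal K_\tau(q)$, where $\mathcal K_\tau$ is the divergence from the Euler–Maruyama prior:
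$$\mathcal K_\tau(q)={\rm KL}(q_0\|p_0)+\sum_{i=0}^{T-1}\Big\{\frac{\Delta_i}2\mathbb E_q\|W_i\bar x_i-f(x_i,\tau_i)\|^2+\psi(R_i)\Big\}.\tag{2}$$
Here $\psi(R)=\frac12(\operatorname{tr}R-D-\log\det R)\ge0$. For $q\in\mathcal Q$, the discrete quantities are evaluated at the exact law of $x_{0:T}$, as in [1].

We describe a Gaussian $\mathcal N(m,S)$ by its mean parameter $\mu=(m,S+mm^\top)$, which ranges over an open convex set $\mathcal M$. Its natural parameter is $\eta(\mu)=(S^{-1}m,-\frac12S^{-1})$, and $\mathbb E_\mu$ denotes expectation under it. We write $\mu(t)$ and $\mu_i$ for the marginals of $q$, and $\eta_0$ for the natural parameter of $p_0$.

## 3 Sharp guarantees for SING

Constants may depend on the model and on the bounds named in each statement. They never depend on the grid or on the particular $q$, except that those of Theorem 4 depend on its fixed base grid.

### 3.1 ELBO approximation guarantee

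Let $\mathcal K^0$ and $\mathcal K^0_\tau$ denote (1) and (2) with $f=0$. Let $W^{\rm av}$ equal the average of $W$ on each $I_i$. Define
$$\mathcal B_\tau(q)=\mathcal K^0(q)-\mathcal K^0_\tau(q),\qquad \omega_\tau(q)^2=\int_0^{T_{\max}}\|W-W^{\rm av}\|^2dt.$$
By the chain rule for KL divergence, $\mathcal B_\tau(q)$ is the expected divergence of the bridges of $q$ between grid points from Brownian bridges. It is nonnegative and does not involve $f$.

**Theorem 1 (First-order ELBO approximation):**

**(a)** For each $K$ there are $c,C>0$ such that, for every grid and every $q\in\mathcal Q$ with $\mathcal K(q)\le K$,
$$\big|\mathcal L_{\rm approx}(q)-\mathcal L_{\rm cont}(q)-\mathcal B_\tau(q)\big|\le C\Delta t,\tag{3}$$
$$c\,\omega_\tau(q)^2-C\Delta t\le\mathcal B_\tau(q)\le C\,\omega_\tau(q)^2+C\Delta t.\tag{4}$$
Hence the ELBO error is $O(\Delta t)$ if and only if $\omega_\tau(q)^2=O(\Delta t)$. In particular, writing ${\rm TV}(W)$ for the total variation of $W$,
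$$|\mathcal L_{\rm approx}(q)-\mathcal L_{\rm cont}(q)|\le C\big(1+{\rm TV}(W)^2\big)\Delta t.$$

**(b)** Suppose also that $\|f(x,t)-f(y,t)\|\le L(1+\|x\|+\|y\|)^k\|x-y\|^\alpha$ for some $\alpha\in(0,1]$. If $\sup_t\|W(t)\|$, ${\rm TV}(W)$ and $\mathbb E_q\|x(0)\|^2$ are at most $M$, then for every grid
$$|\mathcal L_{\rm approx}(q)-\mathcal L_{\rm cont}(q)|\le C(D,T_{\max},L,k,\alpha,M)\,\Delta t.$$

*Proof sketch.* The drift enters both objectives only through Gaussian expectations, which are smooth in $\mu$ however rough $f$ is. We compare these expectations at neighboring times. This avoids the path increments of size $\Delta t^{1/2}$ that limit the argument in [1]. The full proof is in Appendix B.

Part (b) contains the setting of [1, Theorem 1]. Like that theorem, it needs no lower bound on the initial covariance. Part (a) applies on every superlevel set of the ELBO, because the log-likelihoods are bounded above.

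### 3.2 Optimal values

Let $\mathcal L^*=\sup_{\mathcal Q}\mathcal L_{\rm cont}$ and $\mathcal L^*_\tau=\sup_{\mathcal Q_\tau}\mathcal L_{\rm approx}$. To compare them, we must turn an arbitrary chain $q_\tau\in\mathcal Q_\tau$ into an SDE. Its *lift* $\hat q\in\mathcal Q$ has the same initial law and the parameters
$$\hat W(t)=\big(I+(t-\tau_i)A_i\big)^{-1}W_i,\qquad t\in I_i.\tag{5}$$

**Theorem 2 (Unconstrained optimal values):** For each $K$ there are $C,h_0>0$ with the following property. If $\Delta t\le h_0$ and $\mathcal K_\tau(q_\tau)\le K$, then the lift is well defined and
$$\mathcal L_{\rm cont}(\hat q)\ge\mathcal L_{\rm approx}(q_\tau)-C\Delta t.$$
Moreover, for $\Delta t\le h_0$ the supremum $\mathcal L_\tau^*$ is attained, and $|\mathcal L^*_\tau-\mathcal L^*|\le C\Delta t$.

*Proof sketch.* The lift reproduces the conditional means of the chain exactly. It changes the conditional covariances, but the penalty $\sum_i\psi(R_i)$ in (2) pays for that change. Theorem 1 does the rest. See Appendix C.

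Thus an $\varepsilon$-maximizer of the discrete ELBO, with $\varepsilon\le1$, lifts to an $(\varepsilon+C\Delta t)$-maximizer of the continuous one. The constants depend on the model only through $D,T_{\max},n,L,k,U,\nu,V$. They are therefore uniform over hyperparameters that share these quantities.

### 3.3 Fixed points

With exact expectations, the fixed points of the SING update are the stationary points of $\mathcal L_{\rm approx}$ on $\mathcal Q_\tau$, since the Fisher matrix is invertible. We call $q\in\mathcal Q$ stationary if all directional derivatives of $\mathcal L_{\rm cont}$ in $(\mu(0),W)$ vanish.

**Theorem 3 (Convergence of fixed points):** For each $K$ there are $\theta\in(0,1]$ and $C,h_0>0$ with the following property. If $\Delta t\le h_0$ and $q_\tau$ is a fixed point with $\mathcal K_\tau(q_\tau)\le K$, then some stationary $q^*\in\mathcal Q$ satisfies
$$\max_i\|\mu_i-\mu^*(\tau_i)\|+\|\hat W-W^*\|_{L^\infty}+{\rm KL}(\hat q\|q^*)^{1/2}\le C\Delta t^{\theta}.\tag{6}$$
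If $q_\tau$ is a global maximizer, then so is $q^*$.

Furthermore, there is a Lebesgue-null set $\mathcal E$, determined by the drift and the likelihoods, such that for $(\nu,V)\notin\mathcal E$ one can take $\theta=1$ and $\mathcal L_{\rm cont}$ has exactly one maximizer.

*Proof sketch.* Stationary points solve a boundary value problem for a finite-dimensional analytic Hamiltonian system. Fixed points solve a first-order discretization of it (Appendix D). Shooting from the final time reduces the problem to one equation $\Gamma(z)=\eta_0$. Łojasiewicz's inequality then gives some $\theta>0$, and Sard's theorem gives $\theta=1$ for almost every $\eta_0$ (Appendix E).

### 3.4 Extrapolating SING

Fix a base grid $\sigma$, and let $\tau^N$ split each of its intervals into $N$ equal parts.

**Theorem 4 (Arbitrary order):** Suppose $f$ does not depend on time and $(\nu,V)\notin\mathcal E$. Let $u_N$ be either $\mathcal L^*_{\tau^N}$ or the mean parameter, at a fixed point of $\sigma$, of a maximizer on $\tau^N$. Let $u_\infty$ be its continuous-time counterpart. For every $r\ge1$ there are coefficients $a_1,\dots,a_{r-1}$ such that
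$$u_N=u_\infty+\frac{a_1}N+\dots+\frac{a_{r-1}}{N^{r-1}}+O(N^{-r}).\tag{7}$$
Consequently,
$$\sum_{j=1}^r\frac{(-1)^{r-j}j^{r-1}}{(j-1)!\,(r-j)!}\,u_{jN}=u_\infty+O(N^{-r}).\tag{8}$$

*Proof sketch.* To any given order, the discrete Hamiltonian system follows a differential equation that depends smoothly on $1/N$. The implicit function theorem transfers this dependence to the boundary value problem. See Appendix F.

For example, $2u_{2N}-u_N$ is second-order accurate. The objective and the updates of SING are unchanged.

## 4 Related work

**VI for latent SDE models.** The closest result is [1, Theorem 1], which is the only earlier rate for this discretization that we know of. Its proof already treats the covariance terms $\psi(R_i)$ at order $\Delta t$ for Lipschitz parameters. Archambeau et al. [2] derived the continuous optimality equations by Lagrange multipliers, and Sutter et al. [4] formulated such problems through Pontryagin's principle. Pinski et al. [5] studied the existence of best Gaussian approximations on function spaces. Recent work [6, 7] enlarges the variational families used by simulation-free methods, which avoid a grid. The lack of smoothness of the conjugate posterior at observation times is noted in [7].

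**Weak approximation of SDEs.** Talay and Tubaro [8] established error expansions and extrapolation for the Euler scheme with smooth coefficients. For bounded measurable drift, Bencheikh and Jourdain [9] proved order $1/2$ in total variation. For superlinear drift, the moments of the Euler scheme can diverge [10]. Our setting behaves better because every expectation is taken under a Gaussian $q$.

**Discretized optimal control.** The link between discrete optimality conditions and symplectic integrators is classical; see Hager [11] and Sanz-Serna [12]. Convergence results such as those of [11] assume smooth data and a coercivity condition at a given solution. Here we derive the required smoothness, compactness and generic nondegeneracy from the model. Obtaining nondegeneracy from Sard's theorem is a standard idea in optimization [13], and the modified equations of Appendix F are a standard tool [14, Chapter IX].

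## 5 Examples

Three explicit calculations show that the rates are sharp. In each, $D=1$, $T_{\max}=1$, $f(x)=-x$, $(\nu,V)=(0,\frac12)$, and the grid is uniform with step $h$. The prior law of $x(1)$ is $\mathcal N(0,s_0)$ with $s_0=\frac12$. Under the Euler prior it is $\mathcal N(0,s_h)$, where
$$s_h=\frac12+\frac{h\,\big(1-(1-h)^{2/h}\big)}{2(2-h)}=\frac12+\frac{1-e^{-2}}4h+O(h^2).$$

### 5.1 The ELBO error

Take $W=0$. Then $R_i=1$ and $\mathbb E_qx(t)^2=\mathbb E_qx(0)^2+t$. Equations (1) and (2) give $\mathcal L_{\rm approx}-\mathcal L_{\rm cont}=h/4$. The order in Theorem 1 is therefore optimal, even under the hypotheses of [1].

### 5.2 Optimal values and maximizers

Observe $y=0$, where $y\sim\mathcal N(x(1),1)$. Both exact posteriors lie in their variational families. With $s=s_0$ or $s=s_h$, the optimal value is $-\frac12\log(2\pi(1+s))$ and the posterior variance of $x(1)$ is $s/(1+s)$. The two discretization errors are
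$$-\frac{1-e^{-2}}{12}h+O(h^2)\qquad\text{and}\qquad\frac{1-e^{-2}}9h+O(h^2).$$
The leading coefficients vary continuously with $(\nu,V)$, so they are nonzero on an open set. Hence order one is optimal in Theorems 2 and 3.

### 5.3 An exceptional initial law

Observe $y=2+\sqrt6$, where $y\sim\mathcal N(x(1)^2,2)$. Let $\mathcal N(m,S)$ be the law of $x(1)$ under $q$, and put $\kappa=y-1/s$. By the chain rule, each ELBO equals a constant plus
$$J(m,S)=-\tfrac14(m^4+6m^2S+3S^2)+\tfrac\kappa2(m^2+S)+\tfrac12\log S,$$
minus the expected divergence of $q$ from the prior conditionally on $x(1)$.

Every critical point of $J$, combined with the Euler prior's conditional law, is therefore a fixed point of SING. In continuous time, the terminal marginal of every stationary point is critical for $J$ (Remark 2, Appendix D).

The critical points with $m\ne0$ are given by $S=1/(2m^2)$ and $m^2=\frac12(\kappa\pm\sqrt{\kappa^2-6})$. In continuous time $\kappa=\sqrt6$, while on the grid $\kappa=\sqrt6+(1-e^{-2})h+O(h^2)$. So there are fixed points with bounded $\mathcal K_\tau$ at distance at least $c\sqrt h$ from every continuous stationary point. The exceptional set in Theorem 3 cannot be removed.

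## 6 Discussion

The discretization used by SING has order exactly one, for a class of models that includes discontinuous and superlinear drifts. This holds for the objective, for its optimal value and, generically, for the fitted posterior. Extrapolation raises the order further.

The results have several limits. The constants are not explicit and may grow quickly with the dimension and the horizon. We assume exact Gaussian expectations, so quadrature and Monte Carlo errors are not covered. We analyze the fixed points of SING but do not prove that its iteration reaches one. Finally, the limiting object is the Gaussian variational posterior, whose distance from the true posterior is a separate question.

# Appendix

- Appendix A: Technical assumptions and Gaussian estimates
- Appendix B: Proof of the ELBO approximation guarantee
- Appendix C: Proof for optimal values
- Appendix D: Hamiltonian form of the stationarity equations
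- Appendix E: Proof for fixed points
- Appendix F: Proof for extrapolation

## A Technical assumptions and Gaussian estimates

Assumptions (A1)–(A3) are preserved, with new constants, by invertible linear changes of variables. If $x\cdot f(x,t)\le C(1+\|x\|^2)$, then (A2) holds with $U=\log(1+\|x\|^2)$. This covers linear growth and the Van der Pol and Lorenz drifts.

For the Duffing drift $f=(x_2,\ \alpha x_1-\beta x_1^3-\gamma x_2)$ with $\beta>0$, take $U=\log P$ with $P=1+\|x\|^2+\beta x_1^4/2$. Indeed, $\nabla P\cdot f=2(1+\alpha)x_1x_2-2\gamma x_2^2\le CP$.

Assumption (A3) covers Gaussian observations and Poisson observations with exponential or softplus link.

The prior has a unique non-exploding weak solution. To see this, apply Girsanov's theorem up to the exit time of a ball, and then Itô's formula to $U$. The proofs of Theorems 1–4 use the prior only through (1) and (2).

**Lemma 1 (Gaussian smoothing):** Let $\mathcal C\subset\mathcal M$ be compact and $a>0$. There are a complex neighborhood of $\mathcal C$ and a constant $C$ with the following property. For every Borel $\phi$ with $|\phi(x)|\le Be^{a\|x\|}$, the map $\mu\mapsto\mathbb E_\mu\phi$ extends holomorphically to that neighborhood and is bounded there by $CB$.

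*Proof.* On a small complex neighborhood of $\mathcal C$, the Gaussian density is holomorphic in $\mu$ and bounded in modulus by $Ce^{-c\|x\|^2}$. Integrate against $\phi$ and use dominated convergence. ∎

Apply the lemma to $\phi(\cdot,t)$ and $\phi(\cdot,t)-\phi(\cdot,s)$, where $\phi$ is $\|f\|^2$ or an entry of $f\bar x^\top$. By Cauchy's estimates, the functions
$$F_1(\mu,t)=\mathbb E_\mu[f(x,t)\bar x^\top],\qquad F_2(\mu,t)=\mathbb E_\mu\|f(x,t)\|^2$$
and all their $\mu$-derivatives are Lipschitz in $(\mu,t)$ on compact sets. The functions $\bar\ell_j(\mu)=\mathbb E_\mu\ell_j$ are also analytic.

For $q\in\mathcal Q$, the moment equations $\dot m=Am+b$ and $\dot S=AS+SA^\top+I$ give
$$\|\dot\mu\|\le C(1+\|W\|)(1+\|\mu\|).\tag{9}$$

**Lemma 2 (A priori bounds):** For each $K$ there are a compact $\mathcal C\subset\mathcal M$ and $C,h_0>0$ such that:

1. If $\mathcal K(q)\le K$, then $\mu(t)\in\mathcal C$ for all $t$, and $\int\|W\|^2dt\le C$.
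2. If $\Delta t\le h_0$ and $\mathcal K_\tau(q)\le K$, then $\mu_i\in\mathcal C$ for all $i$, and $\sum_i\Delta_i\|W_i\|^2\le C$.

*Proof.* The Gaussian laws with $\mathbb EU\le a$ form a tight family, by Markov's inequality. A tight family of Gaussians has bounded means and covariances. Hence
$$\Lambda(a)=\sup\{F_2(\mu,t):\mathbb E_\mu U\le a,\ 0\le t\le T_{\max}\}<\infty.$$
In both cases, ${\rm KL}(q_0\|p_0)\le K$ bounds $\mathbb EU(x(0))$.

In case 1, put $e(t)^2=\mathbb E\|W\bar x-f\|^2$, so that $\int e^2\le2K$. Itô's formula and (A2) give
$$\frac d{dt}\mathbb EU(x(t))\le L\big(1+e(t)+D/2\big).$$
Thus $\mathbb EU(x(t))\le C$, and so $F_2(\mu(t),t)\le\Lambda(C)$.

In case 2, put $e_i^2=\mathbb E\|W_i\bar x_i-f(x_i,\tau_i)\|^2$. Then $\sum_i\Delta_ie_i^2\le2K$, and $\psi(R_i)\le K$ gives $\operatorname{tr}R_i\le C$. Taylor's formula yields
$$\mathbb EU(x_{i+1})-\mathbb EU(x_i)\le L\Delta_i(1+e_i)+\frac L2\Big(\Delta_i\operatorname{tr}R_i+2\Delta_i^2e_i^2+2\Delta_i^2F_2(\mu_i,\tau_i)\Big).$$
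Summing gives a constant $a_0$, independent of the grid, such that
$$\mathbb EU(x_j)\le a_0+L\Delta t\sum_{i<j}\Delta_iF_2(\mu_i,\tau_i).$$
Choose $h_0$ with $Lh_0T_{\max}\Lambda(a_0+1)\le1$. Induction on $j$ gives $\mathbb EU(x_j)\le a_0+1$, so $F_2$ is again bounded.

Since $\|W\bar x\|^2\le2\|W\bar x-f\|^2+2\|f\|^2$, we obtain $\mathcal K^0\le C$ in case 1 and $\mathcal K_\tau^0\le C$ in case 2. These are divergences from Brownian motion started at $p_0$. By data processing, every marginal satisfies
$${\rm KL}\big(\mathcal N(m(t),S(t))\,\|\,\mathcal N(\nu,V+tI)\big)\le C.$$
This bounds $m(t)$, $S(t)$ and $S(t)^{-1}$, which gives $\mathcal C$. Finally, $\mathbb E_\mu\|W\bar x\|^2\ge c\|W\|^2$ on $\mathcal C$, so the bounds on $W$ follow from those on $\mathcal K^0$ and $\mathcal K_\tau^0$. ∎

## B Proof of the ELBO approximation guarantee

We treat both parts of Theorem 1 together. In either case,
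$$\int\|W\|^2dt\le C,\qquad\sup_t\|\mu(t)\|\le C.\tag{10}$$
For (a) this is Lemma 2. For (b) it follows from (9) and Grönwall's inequality. Put $\rho_i=\int_{I_i}(1+\|W\|)dt$. By Cauchy–Schwarz,
$$\rho_i\le C,\qquad\sum_i\rho_i^2\le\Delta t\int(1+\|W\|)^2dt\le C\Delta t.\tag{11}$$

We first prove three lemmas.

**Lemma 3 (The bridge term):** Under (10),
$$\|R_i-I\|\le C\rho_i,\qquad\sum_i\psi(R_i)\le C\Delta t,\qquad\mathcal B_\tau\le C(\omega_\tau^2+\Delta t).$$
If the marginals also lie in a fixed compact subset of $\mathcal M$, then $\mathcal B_\tau\ge c\,\omega_\tau^2-C\Delta t$.

*Proof.* Let $\Psi(t,s)$ be the transition matrix of $\dot x=Ax$. Then
$$R_i=\Delta_i^{-1}\int_{I_i}\Psi(\tau_{i+1},s)\Psi(\tau_{i+1},s)^\top ds.$$
The singular values of these transition matrices lie in $[e^{-\rho_i},e^{\rho_i}]$. Hence $\|R_i-I\|\le C\rho_i$ and $\psi(R_i)\le C\rho_i^2$, and (11) bounds the sum.

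Give processes the Hilbert norm $\|g\|_*^2=\int\mathbb E_q\|g(t)\|^2dt$. Let $\Pi$ be the orthogonal projection that replaces $g$ on $I_i$ by $\Delta_i^{-1}\int_{I_i}\mathbb E[g(s)\mid x_i]\,ds$. For $f_q(t)=W(t)\bar x(t)$, the SDE gives $\Pi f_q=W_i\bar x_i$ on $I_i$. By Pythagoras,
$$\mathcal B_\tau=\tfrac12\|f_q-\Pi f_q\|_*^2-\sum_i\psi(R_i).\tag{12}$$

Let $g(t)=W(t)\bar x_i$ on $I_i$. For $t\in I_i$,
$$\mathbb E\|x(t)-x_i\|^2\le2D\Delta_i+2\Delta_i\|f_q\|_*^2\le C\Delta t.$$
Therefore $\|f_q-g\|_*^2\le C\Delta t$, and so
$$\big|\,\|f_q-\Pi f_q\|_*-\|g-\Pi g\|_*\big|\le C\Delta t^{1/2}.$$
Now $g-\Pi g=(W-W^{\rm av})\bar x_i$ on $I_i$. Its squared norm is at most $C\omega_\tau^2$. If the marginals lie in a compact subset of $\mathcal M$, it is also at least $c\,\omega_\tau^2$. Substituting in (12) finishes the proof. ∎

Write $F(t)=(F_1,F_2)(\mu(t),t)$ and $o_i=\sup_{t\in I_i}\|F(t)-F(\tau_i)\|$.

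**Lemma 4 (The drift term):** Under (10),
$$|\mathcal L_{\rm approx}-\mathcal L_{\rm cont}-\mathcal B_\tau|\le C\sum_i\rho_i(\rho_i+o_i).$$

*Proof.* The likelihood terms and the initial terms cancel. Expand the squares in (1) and (2), and use $\Delta_iW_i\bar x_i=\int_{I_i}\mathbb E[f_q(t)\mid x_i]\,dt$. The quantity to be bounded is the absolute value of
$$\sum_i\int_{I_i}\Big\{\tfrac12\big(F_2(t)-F_2(\tau_i)\big)-\big\langle W(t),\,F_1(t)-F_1(\tau_i)-E_i(t)\big\rangle\Big\}dt,$$
where $E_i(t)=\mathbb E[f(x_i,\tau_i)(\bar x(t)-\bar x_i)^\top]$.

The Brownian increment after $\tau_i$ is centered and independent of $x_i$. Hence
$$\|E_i(t)\|=\Big\|\int_{\tau_i}^t\mathbb E[f(x_i,\tau_i)f_q(s)^\top]\,ds\Big\|\le C\rho_i,$$
using (A1), (10) and the Gaussianity of the marginals. Integrating over $I_i$ gives the claim. ∎

**Lemma 5 (Nearly degenerate initial laws):** Under the hypotheses of Theorem 1(b), $\sum_io_i\le C$.

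*Proof.* Let $\phi$ be $\|f(\cdot,t)\|^2$ or an entry of $f(\cdot,t)\bar x^\top$. Then
$$|\phi(x)-\phi(y)|\le C(1+\|x\|+\|y\|)^{2k+1}\|x-y\|^\alpha.$$
For a standard Gaussian $\xi$, put $P_s\phi(y)=\mathbb E\phi(y+\sqrt s\xi)$ and $\delta\phi=\phi(y+\sqrt s\xi)-\phi(y)$. Differentiating the Gaussian kernel gives
$$\nabla P_s\phi=s^{-1/2}\,\mathbb E[\delta\phi\;\xi],\qquad\nabla^2P_s\phi=s^{-1}\,\mathbb E[\delta\phi\,(\xi\xi^\top-I)].$$
So $\|\nabla^jP_s\phi(y)\|\le C(1+\|y\|)^{2k+1}s^{(\alpha-j)/2}$ for $j=1,2$ and $s\le T_{\max}$.

Next, $S(t)\succeq\int_0^t\Psi(t,u)\Psi(t,u)^\top du\succeq2sI$ with $s=\frac12te^{-2MT_{\max}}$. Let $Y\sim\mathcal N(m(t),S(t)-sI)$. At $(m(t),S(t))$ we have
$$\nabla_m\mathbb E\phi=\mathbb E\nabla P_s\phi(Y),\qquad\nabla_S\mathbb E\phi=\tfrac12\mathbb E\nabla^2P_s\phi(Y).$$
Both $\dot m$ and $\dot S$ are bounded, and (A1) controls the explicit dependence on time. Thus $F$ is continuous on $[0,T_{\max}]$, locally Lipschitz for $t>0$, and satisfies $\|\dot F(t)\|\le Ct^{\alpha/2-1}$ almost everywhere. It follows that $\sum_io_i\le\int\|\dot F\|\,dt\le C$. ∎

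*Proof of Theorem 1.* In case (a), the marginals lie in a compact subset of $\mathcal M$. Lemma 1 and (9) give $o_i\le C\rho_i$. Lemma 4 and (11) then prove (3), and Lemma 3 proves (4). The last claim of (a) follows from
$$\omega_\tau^2\le\sum_i\Delta_i\sup_{s,t\in I_i}\|W(t)-W(s)\|^2\le\Delta t\,{\rm TV}(W)^2.$$

In case (b), $\rho_i\le(1+M)\Delta t$. Lemmas 4 and 5, with (11), give (3). Lemma 3 and the last display give $0\le\mathcal B_\tau\le C\Delta t$. The constants in these steps depend only on $D,T_{\max},L,k,\alpha,M$. ∎

## C Proof for optimal values

*Proof of Theorem 2.* Hats denote quantities belonging to the lift.

**The lift.** By Lemma 2, $\Delta_i\|W_i\|\le C\Delta t^{1/2}\le\frac12$ for small $h_0$. So (5) is well defined, and on $I_i$
$$\|\hat W\|\le2\|W_i\|,\qquad\|\hat W-W_i\|\le2\Delta_i\|W_i\|^2.\tag{13}$$
The first bound and (9) show that $\hat q$ satisfies (10). Hence $\mathcal K(\hat q)\le C$. The second bound gives
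$$\omega_\tau(\hat q)^2\le4\sum_i\Delta_i^3\|W_i\|^4\le4\Delta t\Big(\sum_i\Delta_i\|W_i\|^2\Big)^2\le C\Delta t.$$
By Theorem 1(a),
$$\mathcal L_{\rm cont}(\hat q)\ge\mathcal L_{\rm approx}(\hat q)-C\Delta t.\tag{14}$$

**Comparing the two chains.** The line $y(t)=x_i+(t-\tau_i)W_i\bar x_i$ satisfies $W_i\bar y=(I+(t-\tau_i)A_i)W_i\bar x_i$. It therefore solves $\dot y=\hat W\bar y$, and so equals $\mathbb E_{\hat q}[x(t)\mid x_i]$. Thus the grid marginal of $\hat q$ has the same $W_i$ and the same means as $q_\tau$. By Lemma 3, its conditional covariances satisfy
$$\sum_i\psi(\hat R_i)\le C\Delta t,\qquad\sum_i\Delta_i\|\hat R_i-I\|\le C\Delta t.$$

Let $\Xi=\sum_i\psi(R_i)\le K$. The $R_i$ are bounded, so $\|R_i-I\|^2\le C\psi(R_i)$. By Cauchy–Schwarz, $\sum_i\Delta_i\|R_i-I\|\le C\sqrt{\Delta t\,\Xi}$. The marginal covariances obey
$$\hat S_{i+1}-S_{i+1}=(I+\Delta_iA_i)(\hat S_i-S_i)(I+\Delta_iA_i)^\top+\Delta_i(\hat R_i-R_i).$$
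Since $\sum_i\Delta_i\|A_i\|\le C$, the discrete Grönwall inequality gives
$$\delta:=\max_i\|\hat\mu_i-\mu_i\|\le C\big(\Delta t+\sqrt{\Delta t\,\Xi}\big).$$

By Lemma 2, both sets of marginals lie in a fixed compact subset of $\mathcal M$. By Lemma 1, replacing $\mu_i$ with $\hat\mu_i$ changes each likelihood term by at most $C\delta$. It changes the $i$th quadratic term of (2) by at most $C\Delta_i(1+\|W_i\|^2)\delta$. Hence
$$\mathcal L_{\rm approx}(\hat q)-\mathcal L_{\rm approx}(q_\tau)\ge\Xi-C\sqrt{\Delta t\,\Xi}-C\Delta t\ge-C'\Delta t.$$
Together with (14), this proves the first claim.

**The suprema.** For $W=0$ and $q_0=p_0$, both ELBOs exceed a constant $-C_0$ that does not depend on the grid. Since $\ell_j\le L$, each supremum can be restricted to the set where its divergence is at most $K_0=C_0+nL$.

For a fixed grid with small mesh, $\{\mathcal K_\tau\le K_0\}$ is compact in the parameters $(\mu_0,W_i,R_i)$. This follows from Lemma 2 and the compactness of the sublevel sets of $\psi$. So $\mathcal L_\tau^*$ is attained.

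Lifting a maximizer gives $\mathcal L^*\ge\mathcal L_\tau^*-C\Delta t$. Conversely, (3) and $\mathcal B_\tau\ge0$ give $\mathcal L_{\rm cont}(q)\le\mathcal L_\tau^*+C\Delta t$ whenever $\mathcal K(q)\le K_0$. ∎

## D Hamiltonian form of the stationarity equations

A costate is a pair $\lambda=(g,-\frac12G)$ with $G$ symmetric. It defines the quadratic $\varphi_\lambda(x)=g^\top x-\frac12x^\top Gx$, so that $\mathbb E_\mu\varphi_\lambda=\langle\lambda,\mu\rangle$. Let
$$f_{\mu,t}(x)=F_1(\mu,t)\,(\mathbb E_\mu\bar x\bar x^\top)^{-1}\bar x$$
be the orthogonal projection of $f(\cdot,t)$ onto affine maps under $\mathbb E_\mu$. For $I+hG\succ0$, define
$$H_h(\mu,\lambda,t)=\tfrac12\mathbb E_\mu\big[(f_{\mu,t}+\nabla\varphi_\lambda)^\top(I+hG)^{-1}(f_{\mu,t}+\nabla\varphi_\lambda)\big]-\tfrac12F_2(\mu,t)-\frac{\log\det(I+hG)}{2h}.$$
At $h=0$, the last fraction is read as $\frac12\operatorname{tr}G$. By Lemma 1, $H_h$ is analytic in $(\mu,\lambda,h)$, including at $h=0$. It and its derivatives in these variables are locally Lipschitz in $(\mu,\lambda,h,t)$.

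We append a scalar $v$ that accumulates the objective. Set $Y=(\mu,\lambda,v)$ and
$$X_h(\mu,\lambda,t)=\big(\nabla_\lambda H_h,\ -\nabla_\mu H_h,\ \langle\lambda,\nabla_\lambda H_h\rangle-H_h\big).$$
Superscripts $-$ and $+$ denote values before and after an observation. They agree at all other times. We impose
$$Y(t_j^-)=Y(t_j^+)+\big(0,\nabla\bar\ell_j(\mu(t_j)),\bar\ell_j(\mu(t_j))\big),\qquad(\lambda,v)(T_{\max}^+)=0.\tag{15}$$
The remaining boundary condition is
$$\eta(\mu(0))-\lambda(0^-)=\eta_0.\tag{16}$$

**Proposition 1:**

**(a)** Let $Y$ solve $\dot Y=X_0$ with (15). Then the SDE with initial marginal $\mu(0)$ and drift
$$W(t)\bar x=f_{\mu(t),t}(x)+\nabla\varphi_{\lambda(t)}(x)\tag{17}$$
has marginals $\mu(t)$ and ELBO $v(0^-)-{\rm KL}(q_0\|p_0)$. It is stationary if and only if (16) holds. Every stationary point arises in this way.

**(b)** Every fixed point $q_\tau$ has a sequence $Y_i^\pm=(\mu_i,\lambda_i^\pm,v_i^\pm)$ satisfying (15), (16) and
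$$Y_{i+1}^--Y_i^+=\Delta_iX_{\Delta_i}(\mu_i,\lambda_{i+1}^-,\tau_i),\tag{18}$$
$$R_i=(I+\Delta_iG_{i+1}^-)^{-1},\qquad W_i\bar x=R_i\big(f_{\mu_i,\tau_i}+\nabla\varphi_{\lambda_{i+1}^-}\big)(x).\tag{19}$$
Its ELBO is $v_0^--{\rm KL}(q_0\|p_0)$. If $\mathcal K_\tau(q_\tau)\le K$ and $\Delta t\le h_0(K)$, then all $Y_i^\pm$ lie in a compact subset of $\{\mu\in\mathcal M\}$ that does not depend on the grid or on $q_\tau$.

Part (a) restates the optimality equations of [2] in mean parameters. We include its proof for completeness.

*Proof.* With $a=W\bar x$, define
$$\mathcal P_h(\mu,\lambda,W,R,t)=\mathbb E_\mu\Big[a\cdot\nabla\varphi_\lambda-\frac h2a^\top Ga-\frac12\|a-f\|^2\Big]-\frac12\operatorname{tr}(GR)-\frac{\psi(R)}h.$$
For $h=0$, set $R=I$ and omit the last term. Let $c_i$ be the $i$th summand in (2), and let $c(t)=\frac12\mathbb E\|W\bar x-f\|^2$. Expanding the quadratic $\varphi_\lambda$ gives, for every $\lambda$,
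$$\Delta_i\mathcal P_{\Delta_i}(\mu_i,\lambda,W_i,R_i,\tau_i)=\langle\lambda,\mu_{i+1}-\mu_i\rangle-c_i,\qquad\mathcal P_0=\langle\lambda,\dot\mu\rangle-c(t).\tag{20}$$

The derivatives of $\mathcal P_h$ in $(W,R)$ vanish exactly when $R^{-1}=I+hG$ and $(I+hG)a=f_{\mu,t}+\nabla\varphi_\lambda$. Substitution shows that $\mathcal P_h=H_h$ at this point. By the chain rule, their gradients in $(\mu,\lambda)$ also agree there.

**Discrete time.** For any chain, define the costates backward by (15) and
$$\lambda_i^+=\lambda_{i+1}^-+\Delta_i\nabla_\mu\mathcal P_{\Delta_i}(\mu_i,\lambda_{i+1}^-,W_i,R_i,\tau_i).\tag{21}$$
Also set $v_i^+=v_{i+1}^--c_i$. By (20) and backward induction, $\lambda_i^-$ is the gradient in $\mu_i$ of the likelihood and transition terms of the ELBO from $\tau_i$ onward, with the later $(W,R)$ held fixed. Since $\nabla_{\mu_0}{\rm KL}(q_0\|p_0)=\eta(\mu_0)-\eta_0$, we get
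$$\nabla_{(W_i,R_i)}\mathcal L_{\rm approx}=\Delta_i\nabla_{(W,R)}\mathcal P_{\Delta_i},\qquad\nabla_{\mu_0}\mathcal L_{\rm approx}=\lambda_0^--\eta(\mu_0)+\eta_0.$$
Stationarity therefore gives (16) and (19). Then (20) and (21) give (18).

For the compactness claim, Lemma 2 confines $\mu_i$ to a compact set, and this also bounds $v_i^\pm$. The function $\mathcal P_h$ is affine in $\lambda$, and its terms involving $R$ do not depend on $\mu$. Hence
$$\|\nabla_\mu\mathcal P_{\Delta_i}\|\le C(1+\|W_i\|^2)(1+\|\lambda_{i+1}^-\|).$$
We have $\sum_i\Delta_i\|W_i\|^2\le C$, and the $n$ jumps are bounded. Grönwall's inequality applied to (21) bounds the costates.

**Continuous time.** For any $q\in\mathcal Q$, solve $\dot\lambda=-\nabla_\mu\mathcal P_0$ backward with (15). This equation is affine in $\lambda$ with integrable coefficients, so it has a unique solution.

The moment equations are affine in $W$ and in $\mu$ separately. Hence $\mu(\cdot)$, and with it $\mathcal L_{\rm cont}$, is continuously differentiable in $(\mu(0),W)\in\mathcal M\times L^2$. Write $-c=\mathcal P_0-\langle\lambda,\dot\mu\rangle$, vary $q$ with $\lambda$ held fixed, and integrate by parts. The costate equation and its jumps cancel every term in $\delta\mu$ except the initial one, leaving
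$$\delta\mathcal L_{\rm cont}=\langle\lambda(0^-)-\eta(\mu(0))+\eta_0,\ \delta\mu(0)\rangle+\int\langle\nabla_W\mathcal P_0,\ \delta W\rangle\,dt.$$
So stationarity is equivalent to (16) and (17). Under (17), the moment equation, the costate equation and $\dot v=c$ are exactly $\dot Y=X_0$. Uniqueness for the moment and costate equations then gives both directions of (a). ∎

**Remark 1.** For a linear Gaussian observation, $\ell_j$ is quadratic. At an interior observation time, (15) and (17) give $A(t_j^-)-A(t_j^+)=\nabla^2\ell_j$. Unless this Hessian vanishes, no stationary point has Lipschitz parameters. Every stationary point does have parameters of bounded variation, so Theorem 1 applies to it.

**Remark 2.** Suppose $f$ is affine and the only observation is at $T_{\max}$. Then $H_0=\mathbb E_\mu Q_\lambda$, where $Q_\lambda=f\cdot\nabla\varphi_\lambda+\frac12\|\nabla\varphi_\lambda\|^2-\frac12\operatorname{tr}G$ is quadratic in $x$. The costate equation says that $\partial_t\varphi_\lambda+Q_\lambda$ is constant in $x$. By (16), (17), Girsanov's theorem and Itô's formula, a stationary point has
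$$dq/dp\ \propto\ \exp\varphi_{\lambda(T_{\max}^-)}(x(T_{\max})).$$
Its terminal natural parameter thus equals that of the prior plus $\nabla\bar\ell_1(\mu(T_{\max}))$. This is the critical point equation used in Section 5.3.

## E Proof for fixed points

We use the following classical results.

- **Łojasiewicz's inequalities** [15, Section 6]. Let $\Phi$ be real analytic on an open set $\mathcal O$, with nonempty zero set. For each compact $Z\subset\mathcal O$ there are $C$ and $\theta\in(0,1]$ such that ${\rm dist}(z,\Phi^{-1}(0))\le C\|\Phi(z)\|^\theta$ on $Z$. Also, if $\mathcal J$ is a real analytic function, then near each $z_0$ one has $|\mathcal J(z)-\mathcal J(z_0)|^\beta\le C\|\nabla\mathcal J(z)\|$ for some $\beta\in(0,1)$. In particular, $\mathcal J$ takes finitely many values on any compact set of critical points.
- **Sard's theorem.** For a $C^1$ map $\Gamma$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$, almost every value $\eta$ is regular. That is, the Jacobian of $\Gamma$ is invertible at every point of $\Gamma^{-1}(\eta)$.
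- **Convexity.** A finite convex function on an open convex set is differentiable almost everywhere.

*Proof of Theorem 3.* We may assume $K\ge K_0$, so that the discrete maximizers are included.

**The shooting map.** For $z\in\mathcal M$, solve $\dot Y=X_0$ backward from $Y(T_{\max}^+)=(z,0,0)$, with the jumps (15). Let $\mathcal O$ be the open set of $z$ for which the solution $Y^z$ exists, with $\mu\in\mathcal M$, down to time $0^-$. Let $q^z$ be the SDE given by Proposition 1(a). Define
$$\Gamma(z)=\eta(\mu^z(0))-\lambda^z(0^-),\qquad\mathcal J(z)=\mathcal L_{\rm cont}(q^z).$$
Neither $\mathcal O$ nor $\Gamma$ depends on $(\nu,V)$.

By Lemma 1, the vector field and the jump maps extend holomorphically in $Y$, locally and uniformly in $t$. Picard iteration then shows that $Y^z$ is analytic in $z$. So $\Gamma$ and $\mathcal J$ are analytic. The stationary points are exactly the $q^z$ with $\Gamma(z)=\eta_0$, and $\nabla\mathcal J(z)=0$ at each such $z$.

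**Fixed points are approximate solutions.** Let $q_\tau$ be as in the theorem, and put $z=\mu_T$. Fix a compact neighborhood $\mathcal Y\subset\{\mu\in\mathcal M\}$ of the compact set in Proposition 1(b). For small $h$, the field $X_h$ is bounded and Lipschitz in all its arguments on $\mathcal Y$. So (18) gives
$$Y_i^+=Y_{i+1}^--\Delta_iX_0(\mu_{i+1},\lambda_{i+1}^-,\tau_{i+1})+O(\Delta_i^2).$$
The exact solution $Y^z$ satisfies the same relation for as long as it stays in $\mathcal Y$. Until then, the errors $\epsilon_i^\pm=\|Y_i^\pm-Y^z(\tau_i^\pm)\|$ satisfy
$$\epsilon_T^+=0,\qquad\epsilon_i^+\le(1+C\Delta_i)\epsilon_{i+1}^-+C\Delta_i^2.$$
At each of the $n$ observation times $\epsilon_i^-\le C\epsilon_i^+$, and otherwise $\epsilon_i^-=\epsilon_i^+$. Hence all the errors are at most $C\Delta t$.

For small $h_0$, this keeps $Y^z$ in the interior of $\mathcal Y$. It therefore exists on the whole interval. The set $Z$ of terminal values whose trajectories stay in $\mathcal Y$ is a compact subset of $\mathcal O$, by continuous dependence. From (13), (16), (17), (19) and the formulas for the ELBOs in Proposition 1, we conclude that $z\in Z$ and
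$$\|\Gamma(z)-\eta_0\|+\max_i\|\mu_i-\mu^z(\tau_i)\|+\|\hat W-W^z\|_{L^\infty}+|\mathcal L_{\rm approx}(q_\tau)-\mathcal J(z)|\le C\Delta t.\tag{22}$$

**A rate for every initial law.** Apply (22) to maximizers on grids with $\Delta t\to0$. Since $Z$ is compact, $\Gamma^{-1}(\eta_0)$ is nonempty. Łojasiewicz's inequality and (22) now give $z^*\in\Gamma^{-1}(\eta_0)$ with $\|z-z^*\|\le C\Delta t^\theta$.

For small $h_0$, the point $z^*$ lies in a fixed compact neighborhood $Z'\subset\mathcal O$ of $Z$. On $Z'$, the maps $z\mapsto Y^z$ and $z\mapsto W^z$ are Lipschitz in the supremum norm. Taking $q^*=q^{z^*}$ bounds the first two terms of (6). The third follows from
$${\rm KL}(\hat q\|q^*)={\rm KL}(\hat q_0\|q_0^*)+\frac12\int\mathbb E_{\hat q}\|(\hat W-W^*)\bar x\|^2dt\le C\Delta t^{2\theta}.$$

If $q_\tau$ is a maximizer, then (22) and Theorem 2 give $\mathcal J(z^*)\ge\mathcal L^*-C\Delta t^\theta$. The function $\mathcal J$ takes finitely many values on $Z'\cap\Gamma^{-1}(\eta_0)$, and none exceeds $\mathcal L^*$. After decreasing $h_0$, we must have $\mathcal J(z^*)=\mathcal L^*$. In particular, $\mathcal L^*$ is attained.

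**Order one for almost every initial law.** Suppose $\eta_0$ is a regular value of $\Gamma$. Then $Z\cap\Gamma^{-1}(\eta_0)$ is finite, and $\Gamma$ has a Lipschitz inverse near each of its points. On the rest of $Z$, the quantity $\|\Gamma-\eta_0\|$ is bounded below. So the preceding step holds with $\theta=1$.

**Uniqueness.** Let $\mathcal A(\eta_0)$ be the log normalizer of $p_0$. Then
$$\mathcal L_{\rm cont}(q)+\mathcal A(\eta_0)=\langle\eta_0,\mu(0)\rangle+d(q),$$
where $d(q)$ does not depend on $\eta_0$. Taking the supremum over $q$ shows that $\mathcal L^*+\mathcal A$ is a finite convex function of $\eta_0$. The initial mean parameter of any maximizer is a subgradient of this function.

At a point of differentiability, all maximizers therefore share $\mu(0)$. By (16), they also share $\lambda(0^-)$. Forward uniqueness for the Hamiltonian system and its jumps shows that they coincide.

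Let $\mathcal E$ consist of those $(\nu,V)$ for which $\eta_0$ is a critical value of $\Gamma$ or a point where $\mathcal L^*+\mathcal A$ is not differentiable. The map $(\nu,V)\mapsto\eta_0$ is a diffeomorphism, so $\mathcal E$ is null. ∎

## F Proof for extrapolation

*Proof of Theorem 4.* Let $q^{z^*}$ be the unique continuous maximizer. Let $z_N$ be the terminal mean parameter of the chosen maximizer on $\tau^N$. By Appendix E, $z_N\to z^*$, and the discrete trajectories converge uniformly to $Y^{z^*}$. We work in a fixed compact neighborhood of this trajectory.

**The one-step map.** Since $f$ does not depend on time, neither does $X_h$. For small $h$, the implicit function theorem solves the first component of (18) for $\mu_i$, uniquely near $\mu_{i+1}$. Thus
$$Y_i^+=\Phi_{\Delta_i}(Y_{i+1}^-),\qquad\Phi_h(Y)=Y-hX_0(Y)+O(h^2),$$
where $\Phi$ is smooth jointly in $(Y,h)$.

**The modified equation.** There are smooth vector fields $\zeta_0=-X_0,\zeta_1,\dots,\zeta_{r-1}$ such that the time-$h$ flow of
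$$\zeta^h=\zeta_0+h\zeta_1+\dots+h^{r-1}\zeta_{r-1}$$
equals $\Phi_h+O(h^{r+1})$, uniformly on compact sets. This is clear for $r=1$. If it holds for some $r$, Taylor's theorem writes $\Phi_h$ minus the flow as $h^{r+1}\zeta_r+O(h^{r+2})$ with $\zeta_r$ smooth. Adding $h^r\zeta_r$ to the field changes its time-$h$ flow by $h^{r+1}\zeta_r+O(h^{r+2})$, which completes the induction.

Now start from $(z,0,0)$ and move backward through the base grid $\sigma$. On an interval of length $d$, follow $\zeta^{\varepsilon d}$ for time $d$. At observations, apply the jumps (15). This defines a trajectory $Y^{z,\varepsilon}$ that is smooth in $(z,\varepsilon)$ near $(z^*,0)$, with $Y^{z,0}=Y^z$.

On $\tau^N$ there are $O(N)$ steps, each with local error $O(N^{-r-1})$. The Grönwall argument of Appendix E therefore gives
$$\max_i\|Y_i^\pm-Y^{z_N,1/N}(\tau_i^\pm)\|=O(N^{-r}).\tag{23}$$

**The boundary condition.** Put $\Gamma(z,\varepsilon)=\eta(\mu^{z,\varepsilon}(0))-\lambda^{z,\varepsilon}(0^-)$. By (16) and (23),
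$$\Gamma(z_N,1/N)=\eta_0+O(N^{-r}).$$
Since $\eta_0$ is a regular value, the map $(z,\varepsilon)\mapsto(\Gamma(z,\varepsilon),\varepsilon)$ is a smooth diffeomorphism near $(z^*,0)$. So there is a smooth curve $z(\varepsilon)$ with $z(0)=z^*$ and $\Gamma(z(\varepsilon),\varepsilon)=\eta_0$. Moreover, $z_N=z(1/N)+O(N^{-r})$.

By Proposition 1, $u_N$ is a smooth function of the discrete trajectory at one point of $\sigma$. Hence $u_N=u(1/N)+O(N^{-r})$ for a smooth function $u$ with $u(0)=u_\infty$. Taylor's theorem gives (7).

Finally, the $j$th weight in (8) equals $\prod_{l\le r,\,l\ne j}j/(j-l)$. These are the Lagrange weights that evaluate a polynomial of degree less than $r$ at $0$ from its values at $1/N,1/(2N),\dots,1/(rN)$. Applying them to (7) proves (8). ∎
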